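# The minimax asymmetric kernel for the estimation of cumulative distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lafaye de Micheaux and Ouimet (2020) compared seven asymmetric kernel estimators of a cumulative distribution function (c.d.f.) on $[0,\infty)$, all of which beat the empirical c.d.f. in their simulations. We ask how large a reduction in mean integrated squared error (MISE) a kernel can guarantee, and which kernel guarantees the most. We solve this problem exactly, for every sample size $n\ge2$ and among all linear estimators, when the density is nonincreasing, $k$-monotone, completely monotone, or a given power of $x$ times a nonincreasing function. No bound on the density, its derivatives or its scale is needed. For nonincreasing densities, the answer is a double Pareto kernel. It always saves at least a fraction $\Delta_n\sim\frac34n^{-1/2}$ of the MISE of the empirical c.d.f., whereas the lognormal kernel reaches the constant $0.737$. For completely monotone densities, $\Delta_n\sim1/\log n$, and no estimator, linear or not, has a better asymptotic guarantee.

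*Keywords:* asymmetric kernels, minimax estimation, mean integrated squared error, monotone density, Mellin transform, double Pareto

## 1. Introduction

Asymmetric kernels were brought to c.d.f. estimation by Mombeni et al. (2021), who used Birnbaum–Saunders (B-S) and Weibull (W) kernels. Lafaye de Micheaux and Ouimet (2020) added the Gamma (Gam), inverse Gamma (IGam), lognormal (LN), inverse Gaussian (IGau) and reciprocal inverse Gaussian (RIG) kernels. Their expansions describe an improvement on the empirical c.d.f. (EDF) for a fixed smooth target, once $n$ exceeds a threshold that depends on the target.

Six of these seven estimators commute with changes of scale, so their bandwidth has no unit. A single kernel and bandwidth might therefore beat the EDF for all targets of a given shape, at a given $n$. This paper finds the kernel that does so by the largest margin.

The closest earlier results are the following.

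- For a known target, the best convolution kernel is a Wiener filter (Watson and Leadbetter, 1963; Abdous, 1993). Chacón et al. (2014) showed that a superkernel beats the EDF for every $n$ if the characteristic function of the target vanishes outside a known interval.
- To first order, the EDF is asymptotically minimax over concave c.d.f.s and smaller shape classes (Kiefer and Wolfowitz, 1976; Millar, 1979).
- Golubev and Levit (1996a,b) obtained second-order asymptotic minimax results over Sobolev and analytic classes.
- Mellin transforms were used to analyse multiplicative kernels by Geenens (2021), and to estimate survival functions by Brenner Miguel and Phandoidaen (2022).

We borrow the Wiener filter and the Mellin–Plancherel identity from this literature, together with the Hunt–Stein invariance argument and Golubev and Levit's use of the van Trees inequality. The main new step is to identify the worst target, which cannot be done one frequency at a time (Lemma D.2). We know of no earlier finite-sample minimax result for c.d.f. smoothing under these shape constraints.

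## 2. The models

The observations $X_1,\dots,X_n$ are independent, with c.d.f. $F$, density $f$ and survival function $S=1-F$. An estimator is judged by its *relative risk*
$$
\mathcal R(\hat F;F):=\frac{\mathbb E\int_0^\infty(\hat F-F)^2\,dx}{n^{-1}\int_0^\infty F(1-F)\,dx},
$$
which is its MISE divided by that of the EDF.

We call $\hat F$ *linear* if $\hat F(x)=n^{-1}\sum_iK(x,X_i)$ for a measurable real function $K$, which may depend on $n$. This covers ordinary, boundary, higher-order and asymmetric kernels with arbitrary nonrandom local bandwidths. A *scale kernel* is a real function $H\in L^2(0,\infty)$, and it defines the linear estimator
$$
\hat F^H(x):=1-\frac1n\sum_{i=1}^nH(x/X_i).
$$
Except for Gam, the seven estimators are of this form, with $H(v)=\mathbb P(V>v)$ and $\log V$ as follows.

| Kernel | $\log V$ |
|---|---|
| LN | $\sqrt b\,N$ |
| B-S | $2\operatorname{arcsinh}(\sqrt b\,N/2)$ |
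| IGam | $\log(b\,G_{1+1/b})$ |
| IGau | $\zeta_b$ |
| RIG | $-\zeta_{b/(1-b)}-\log(1-b)$ |
| W | $\log\Gamma(1+b)-b\log G_1$ |

Here $b$ is the bandwidth, $N$ is standard normal, $G_a$ is Gamma$(a,1)$, and $\zeta_b$ has density $(2\pi b)^{-1/2}\exp\{z/2-(\cosh z-1)/b\}$. The Gam estimator has $K(x,y)=\mathbb P(b\,G_{1+x/b}>y)$.

Each target class consists of all laws of $YZ$, where the law of $Z$ is fixed and $Y>0$ is independent of $Z$ with finite mean. By the classical mixture representations (Williamson, 1956; Olshen and Savage, 1970; Bernstein's theorem), these are the laws with finite mean and the following shapes.

| Class | Shape | $Z$ |
|---|---|---|
| $\mathcal M_k$, $k=1,2,\dots$ | $f$ is $k$-monotone | Beta$(1,k)$ |
| $\mathcal M_\infty$ | $f$ is completely monotone | Exponential$(1)$ |
| $\mathcal U_\gamma$, $\gamma\ge1$ | $x^{1-\gamma}f(x)$ is nonincreasing | Beta$(\gamma,1)$ |

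Thus $\mathcal M_1=\mathcal U_1$ corresponds to nonincreasing densities, and $\mathcal M_2$ to convex ones. Every class contains $\mathcal M_\infty$.

## 3. Outline, assumptions and notation

### 3.1. Outline

Section 4 gives the minimax kernel and Section 5 its asymptotics. Section 6 returns to the seven kernels. Sections 7 and 8 discuss the results. The proofs are in Appendices A–C and rely on two lemmas in Appendix D.

### 3.2. Assumptions

We assume that $n\ge2$ and that $\mathcal F$ is one of the classes $\mathcal M_k$, $\mathcal M_\infty$, $\mathcal U_\gamma$.

### 3.3. Notation

The norm of $L^2(0,\infty)$ is $\|\cdot\|$, and $C$ denotes a constant that may change from line to line. For $t\in\mathbb R$, put
$$
s:=\tfrac12+it,\qquad q:=|s|^2=t^2+\tfrac14,\qquad\langle h\rangle:=\frac1{2\pi}\int_{\mathbb R}h(t)\,dt,
$$
so that $\langle1/q\rangle=1$. Let $\rho(t):=|\mathbb EZ^s|^2/\mathbb EZ\in(0,1)$ and $m:=\langle\rho/q\rangle$. For $\mathcal M_k$, $\mathcal M_\infty$ and $\mathcal U_\gamma$, respectively,
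$$
\rho=\prod_{j=1}^k\frac{j(j+1)}{q+j(j+1)},\quad\frac{\pi q}{\cosh\pi t},\quad\frac{\gamma(\gamma+1)}{q+\gamma(\gamma+1)};
\qquad m=\frac{k+1}{2k+1},\quad\frac12,\quad\frac{2\gamma}{2\gamma+1}.
$$

## 4. Finite-sample properties of the c.d.f. estimator with minimax kernel

Define
$$
D_n(p):=\Big\langle\frac{(1-p\rho)^2}{q\,\{1+(n-1)p\rho\}}\Big\rangle,\qquad
\Delta_n:=\min_{0\le p\le1}\frac{D_n(p)}{1-pm}.
$$
The ratio is continuous, equals $1$ at $p=0$, and lies in $(0,1)$ for $p>0$. Hence $0<\Delta_n<1$, and any minimizer $p_n$ is positive. Set
$$
\kappa_n:=\frac{np_n\rho}{1+(n-1)p_n\rho},\qquad H_n(v):=\langle\kappa_n\,v^{-s}/s\rangle .
$$

**Theorem 4.1 (Exact minimaxity).**

(a) *For every $F\in\mathcal F$,*
$$
\mathcal R(\hat F^{H_n};F)\le1-\Delta_n,
$$
*with equality if and only if $F$ is the law of a constant multiple of $Z$.*

(b) *Every linear estimator satisfies $\sup_{F\in\mathcal F}\mathcal R(\hat F;F)\ge1-\Delta_n$. The only scale kernel attaining this bound is $H_n$.*

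(c) *The guarantee does not improve if the scale kernel is chosen with knowledge of the target:*
$$
\sup_{F\in\mathcal F}\inf_H\mathcal R(\hat F^H;F)=1-\Delta_n .
$$

On $\mathcal U_\gamma$, the solution is elementary.

**Corollary 4.2 (Double Pareto kernel).** *Let $\mathcal F=\mathcal U_\gamma$, and define $\alpha=\alpha(p)>0$ by $\alpha(\alpha+1)=\gamma(\gamma+1)\{1+(n-1)p\}$. Then*
$$
1-\Delta_n=\max_{0\le p\le1}\frac{2np\,\gamma(\gamma+1)}{(2\alpha+1)(2\gamma+1-2\gamma p)}\Big[\frac{(2\gamma+1)(1-p)}{\alpha+1}+\frac p{\alpha+\gamma+1}\Big].
$$
*The maximum is attained at $p_n$ and, with $\alpha=\alpha(p_n)$,*
$$
H_n(v)=\frac{np_n}{1+(n-1)p_n}\times
\begin{cases}1-\dfrac{\alpha+1}{2\alpha+1}\,v^{\alpha},&v\le1,\\[2mm]\dfrac{\alpha}{2\alpha+1}\,v^{-\alpha-1},&v>1.\end{cases}
$$
*In particular, $\hat F^{H_n}$ is a c.d.f. on $[0,\infty)$.*

## 5. Asymptotic properties of the c.d.f. estimator with minimax kernel

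**Proposition 5.1 (Guaranteed gain).** *As $n\to\infty$,*
$$
\Delta_n\sim
\begin{cases}
\dfrac{2k+1}{4k^2\,(k!)^{1/k}\sin(\pi/(2k))}\;n^{-1/(2k)}&\text{on }\mathcal M_k,\\[3mm]
\dfrac34\Big\{\dfrac{6}{(\gamma+1)(2\gamma+1)\,n}\Big\}^{1/2}&\text{on }\mathcal U_\gamma,\\[3mm]
1/\log n&\text{on }\mathcal M_\infty.
\end{cases}
$$
*Moreover, $p_n\to1/(k+1)$ on $\mathcal M_k$ and $p_n\to(2\gamma+1)/(6\gamma)$ on $\mathcal U_\gamma$.*

For nonincreasing densities, it follows that $\alpha\sim\sqrt n$ and that the estimator has an atom of mass about $1/n$ at the origin.

On $\mathcal M_\infty$, the restriction to linear estimators costs nothing, even at second order.

**Theorem 5.2 (Optimality among all estimators).** *With the infimum taken over all estimators,*
$$
\inf_{\tilde F}\sup_{F\in\mathcal M_\infty}\mathcal R(\tilde F;F)=1-\frac{1+o(1)}{\log n}.
$$

## 6. Worst-case properties of the seven asymmetric kernels

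**Proposition 6.1 (Nonincreasing densities).** *Fix $\beta>0$. Let $\hat F$ be the LN, B-S, IGam, IGau or RIG estimator with $b=\beta/n$, or the W estimator with $b^2=\beta/n$. Then*
$$
\lim_{n\to\infty}\sqrt n\,\Big\{1-\sup_{F\in\mathcal M_1}\mathcal R(\hat F;F)\Big\}=a\sqrt\beta\,\min\{1,\,3(1-\beta/\beta_0)\}.
$$
*For the first five kernels, $a=\pi^{-1/2}$ and $\beta_0=\frac34(2+\sqrt2)$. For W,*
$$
a=\log2,\qquad\beta_0=\frac{6\log2}{\mathbb E|\xi_1-\xi_2|^3-2\,\mathbb E|\xi_1|^3}\approx1.60,
$$
*where $\xi_1,\xi_2$ are independent standard Gumbel variables, centred at their mean.*

**Proposition 6.2 (Limitations).**

(a) *Let $F$ be exponential. There is an absolute constant $C$ such that $\mathcal R(\hat F^H;F)\ge1-Cn^{-1/3}$ for every scale kernel $H(v)=\mathbb P(V>v)$ with $V\ge0$.*

(b) *For every nonrandom $b>0$, the Gam estimator satisfies $\sup_{F\in\mathcal F}\mathcal R(\hat F;F)\ge n$.*

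## 7. Discussion of the results

Theorem 4.1 covers seven of the eight targets simulated by Lafaye de Micheaux and Ouimet, the exception being the lognormal law. Their Gamma$(0.6,2)$ and generalized Pareto laws belong to $\mathcal M_\infty$, and the half-normal law belongs to $\mathcal M_1$. Their two Weibull laws, Burr law and Gamma$(4,2)$ law belong to $\mathcal U_{3/2}$, $\mathcal U_2$, $\mathcal U_3$ and $\mathcal U_4$, respectively.

On $\mathcal M_1$, Corollary 4.2 gives guaranteed reductions of about $23\%$, $4.8\%$ and $2.4\%$ for $n=10$, $256$ and $1000$. For comparison, their Table 1 shows a reduction of about $6\%$ for the plug-in LN estimator on the half-normal target at $n=256$.

By Proposition 6.1, the six scale kernels eventually beat the EDF on all of $\mathcal M_1$ if $\beta<\beta_0$, and fail to do so if $\beta>\beta_0$. The best choice is $\beta=2\beta_0/3$. It yields the constant $0.737$ for the first five kernels and $0.716$ for W, both close to the optimal $3/4$.

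For convex densities, even the order differs. There $\Delta_n\sim\frac5{16}n^{-1/4}$, while Proposition 6.2(a) limits the six kernels to $O(n^{-1/3})$ for any nonrandom bandwidth. Thus, for $2\le k\le\infty$ and large $n$, $H_n$ is not a survival function. One can still obtain a c.d.f. by projecting $1-\hat F^{H_n}$ in $L^2$ onto the closed convex set of nonincreasing $[0,1]$-valued functions, which cannot increase the error.

## 8. Conclusion

On each of the shape classes considered, one explicit scale kernel beats the EDF for every target and has the best guarantee of any linear estimator, at every $n\ge2$. For completely monotone densities, this guarantee is asymptotically optimal among all estimators. For the other classes, we make no claim about nonlinear procedures such as data-driven bandwidths.

## Appendix A. Proof of the finite-sample results

**Proof of Theorem 4.1.** For a measurable $\sigma:\mathbb R\to[0,1]$, put
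$$
\mathcal N(\kappa,\sigma):=\Big\langle\frac{n|1-\kappa|^2\sigma+|\kappa|^2(1-\sigma)}q\Big\rangle,\qquad
\mathcal G(\sigma):=\Big\langle\frac{1-\sigma}q\Big\rangle .
$$
By Lemma D.1, $\mathcal R(\hat F^H;F)=\mathcal N(\kappa,\rho_F)/\mathcal G(\rho_F)$, where $\kappa$ is the multiplier of $H$. The multiplier of $H_n$ is $\kappa_n$. Completing the square gives
$$
\mathcal N(\kappa,\sigma)=\mathcal G(\sigma)-\Big\langle\frac{(1-\sigma)^2}{q\{1+(n-1)\sigma\}}\Big\rangle
+\Big\langle\frac{1+(n-1)\sigma}q\,\Big|\kappa-\frac{n\sigma}{1+(n-1)\sigma}\Big|^2\Big\rangle. \tag{A.1}
$$
Write $r:=1-\Delta_n$.

*Step 1: the upper bound.* Let
$$
g(u):=\big\langle\{n(1-\kappa_n)^2-\kappa_n^2+r\}\,\rho\cos(tu)/q\big\rangle,
$$
and consider the affine function
$$
\ell(p):=\mathcal N(\kappa_n,p\rho)-r\,\mathcal G(p\rho)=\|H_n\|^2-r+p\,g(0).
$$
By (A.1) and the definition of $\Delta_n$, we have $\ell(p_n)=0$ and $\ell(p)\le C_n(p-p_n)^2$ on $[0,1]$. Letting $p\uparrow p_n$ shows that $g(0)\ge0$. If $p_n<1$, letting $p\downarrow p_n$ shows that $g(0)=0$. In either case $\ell(1)=0$, that is, $\|H_n\|^2-r=-g(0)$. Therefore, by (D.2), every $F\in\mathcal F$ satisfies
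$$
\mathcal N(\kappa_n,\rho_F)-r\,\mathcal G(\rho_F)=\int\Big\{\frac{g(u)}{\cosh(u/2)}-g(0)\Big\}\,\nu(du). \tag{A.2}
$$
With $\lambda:=(n-1)p_n>0$, we have
$$
n(1-\kappa_n)^2-\kappa_n^2=\frac{n^2}{n-1}\,\frac1{(1+\lambda\rho)^2}-\frac n{n-1}.
$$
In the notation of Lemma D.2, it follows that $g=c_1\phi_\lambda-c_2\phi_0$, with $c_1>0$ and $c_1-c_2=g(0)\ge0$. That lemma gives
$$
g(u)<g(0)\phi_0(u)\le g(0)\cosh(u/2),\qquad u>0 .
$$
So (A.2) is nonpositive. It vanishes exactly when $\nu=\delta_0$, that is, when $Y$ is constant. This proves (a).

*Step 2: the lower bound for scale kernels.* Let $Y=1$ with probability $p$ and $Y=\varepsilon$ otherwise. For $p>0$,
$$
\rho_F=\rho\,\frac{|p+(1-p)\varepsilon^s|^2}{p+(1-p)\varepsilon}\longrightarrow p\rho\quad\text{uniformly in }t,\text{ as }\varepsilon\to0. \tag{A.3}
$$
Take $p=p_n$. Then every scale kernel has worst-case relative risk at least $\mathcal N(\kappa,p_n\rho)/\mathcal G(p_n\rho)$. By (A.1), this exceeds $r$ unless $\kappa=\kappa_n$ almost everywhere. Dropping the last term of (A.1) before letting $\varepsilon\to0$ gives $\sup_F\inf_H\mathcal R\ge r$. Together with (a), this proves (c).

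*Step 3: reduction to scale kernels.* Suppose that some linear estimator has worst-case relative risk $r'<\infty$. Represent linear estimators by $L:=1-K$. Let $F_*\in\mathcal M_\infty$ have density $f_*(y)=2(1+y)^{-3}$, and let $\mathcal H:=L^2(dx\otimes f_*(y)\,dy)$. Let $\mathcal C$ be the set of all $L$ with worst-case relative risk at most $r'$. Every target has a density, so risks depend only on the almost-everywhere class of $L$.

The bias–variance decomposition at $F_*$ gives
$$
\iint\{L(x,y)-S_*(x)\}^2f_*(y)\,dy\,dx\le n\,\mathrm{MISE}.
$$
Hence $\mathcal C$ is a bounded subset of $\mathcal H$. It is nonempty and convex. It is closed, by Fatou's lemma along almost everywhere convergent subsequences. It is therefore weakly compact.

The maps $L\mapsto L(\theta\,\cdot,\theta\,\cdot)$, $\theta>0$, commute. Each is a bounded operator on $\mathcal H$, because $f_*(y/\theta)/f_*(y)$ is bounded. Each preserves $\mathcal C$, because $\mathcal F$ and the relative risk are scale invariant. By the Markov–Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point.

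For such a fixed point $L$, Fubini's theorem shows that $L(vy,y)=H(v)$ almost everywhere for some $H$. Since $L\in\mathcal H$, we have $H\in L^2$. Step 2 now gives $r'\ge r$, which completes (b). ∎

**Proof of Corollary 4.2.** Let $c=\gamma(\gamma+1)$. Then
$$
\kappa^{(p)}:=\frac{np\rho}{1+(n-1)p\rho}=\frac{npc}{t^2+(\alpha+\frac12)^2}
=\frac{np}{1+(n-1)p}\cdot\frac{\alpha}{\alpha+s}\cdot\frac{\alpha+1}{\alpha+1-s}.
$$
The product of the last two factors is $\mathbb EV^s$ for $V=U_1^{1/\alpha}U_2^{-1/(\alpha+1)}$, with $U_1,U_2$ independent and uniform on $(0,1)$. The survival function of $V$ gives the formula for $H_n$.

Next, $1-pm-D_n(p)=\langle\kappa^{(p)}(1-p\rho)/q\rangle$. The formula for $1-\Delta_n$ follows from
$$
\frac{1-p\rho}q=\frac{1-p}{q}+\frac p{q+c},\qquad
\Big\langle\frac1{(t^2+x^2)(t^2+y^2)}\Big\rangle=\frac1{2xy(x+y)}\quad(x,y>0).\qquad∎
$$

## Appendix B. Proof of the asymptotic results

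**Proof of Proposition 5.1.** On $\mathcal M_k$, let $c=k!(k+1)!$. On $\mathcal U_\gamma$, let $k=1$ and $c=\gamma(\gamma+1)$. In both cases $q^k\rho\to c$ as $|t|\to\infty$, and $q^k\rho$ is bounded away from zero. Fix $p>0$ and substitute $t=n^{1/(2k)}\tau$. Dominated convergence, with bound $C/(1+\tau^2)$, gives
$$
n^{1/(2k)}D_n(p)\to\frac1{2\pi}\int_{\mathbb R}\frac{\tau^{2k-2}}{\tau^{2k}+pc}\,d\tau=\frac{(pc)^{-1/(2k)}}{2k\sin(\pi/(2k))}.
$$
Each $D_n$ is nonincreasing. So the convergence is locally uniform on $(0,1]$ and, since the limit diverges at $0$, $p_n$ stays away from $0$. The function $p^{1/(2k)}(1-pm)$ has the unique maximizer $p=1/\{(2k+1)m\}$. Substituting this value gives the claims.

On $\mathcal M_\infty$, fix $p>0$ and $\eta\in(0,1)$. For $\pi|t|\le(1-\eta)\log n$, we have $n\rho\ge n^\eta/C$. For $\pi|t|\ge(1+\eta)\log n$, we have $n\rho\to0$ uniformly. The integrand of $D_n(p)$ never exceeds $1/q$, and $\langle\mathbf 1_{|t|>T}/q\rangle\sim1/(\pi T)$. Letting $\eta\to0$ yields $D_n(p)\sim1/\log n$. Finally, $D_n(1)\le\Delta_n\le D_n(p)/(1-p/2)$, where $p$ is arbitrarily small. ∎

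**Proof of Theorem 5.2.** The upper bound follows from Theorem 4.1 and Proposition 5.1. For the lower bound, fix $\varepsilon,\eta\in(0,1)$, on which constants may depend.

*Step 1: a central density.* Let $\psi(\theta)=c\min(\theta^{1+\varepsilon},\theta^{-1/2})$, where $c^{-1}=2+1/(1+\varepsilon)$. Then $f_0(x):=\int_0^\infty e^{-\theta x}\psi(\theta)\,d\theta$ is a completely monotone density with mean $\mu=c(1/\varepsilon+2/3)$. It satisfies $S_0(x)\le x^{-1-\varepsilon}$ and $F_0(x)\le C\sqrt x$. In particular, $\Psi:=\int F_0S_0\ge\mu-2$, so $\mu/\Psi\to1$ as $\varepsilon\to0$.

The Laplace transform of $\psi'$ is $xf_0(x)$. Hence $x^{-it}f_0(x)$ is the Laplace transform of
$$
\psi_t(\theta):=\frac1{\Gamma(1+it)}\int_0^\theta(\theta-y)^{it}\psi'(y)\,dy .
$$
On $[\theta/2,\theta]$ use $|\psi'(y)|\le2\psi(y)/y$, and on $[0,\theta/2]$ integrate by parts. Since $\sqrt y\,\psi(y)$ is nondecreasing and $|\Gamma(1+it)|^{-1}\le e^{\pi|t|/2}$, we obtain
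$$
|\psi_t(\theta)|\le C(1+|t|)\,e^{\pi|t|/2}\,\psi(\theta). \tag{B.1}
$$

*Step 2: a submodel of $\mathcal M_\infty$.* Put $\Lambda=\log n$, $T=(1-\eta)\Lambda/\pi$ and $\delta=n^{-1/2+\eta/4}$. Let $e_1,\dots,e_d$ list the functions $\cos(t\log x)$ and $\sin(t\log x)$ with $t\in(2\pi/\Lambda)\mathbb Z\cap(0,T]$, so that $d\le\Lambda^2$. For $\vartheta\in[-\delta,\delta]^d$, define
$$
f_\vartheta:=f_0\,\Big\{1+\sum_j\vartheta_j(e_j-\mathbb E_0e_j)\Big\}.
$$
By (B.1), $f_\vartheta$ is the Laplace transform of a real function of the form $\psi\cdot\{1+O(\Lambda^3n^{-\eta/4})\}$. For large $n$, it follows that $F_\vartheta\in\mathcal M_\infty$. Also $|f_\vartheta/f_0-1|\le2d\delta\le n^{-1/5}$, whence
$$
\int F_\vartheta S_\vartheta\le(1+n^{-1/5})^2\,\Psi. \tag{B.2}
$$

*Step 3: an information bound.* Give $\vartheta$ the prior density $\Pi=\prod_j\delta^{-1}\cos^2(\pi\vartheta_j/(2\delta))$, and let $\mathbb E$ include the average over $\vartheta$. For any estimator $\tilde S$ and direction $a\in\mathbb R^d$, the van Trees inequality (Gill and Levit, 1995) states that
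$$
\mathbb E\{\tilde S(x)-S_\vartheta(x)\}^2\ge\frac{\{\mathbb E\,\partial_aS_\vartheta(x)\}^2}{n\,\mathbb E(\partial_a\log f_\vartheta(X))^2+\mathbb E(\partial_a\log\Pi)^2}.
$$
Let $h=a_0+\sum_ja_je_j$. The numerator equals $\mathrm{Cov}_0(\mathbf 1_{X>x},h(X))^2$. The denominator is at most
$$
n(1-n^{-1/5})^{-1}\,\mathrm{Var}_0\,h(X)+\pi^2|a|^2/\delta^2 .
$$
Suppose that $|a|$ and $\sup|h|$ are bounded by a constant. The inequality $y^2/z\ge2y-z$ then gives
$$
n\,\mathbb E\{\tilde S(x)-S_\vartheta(x)\}^2\ge F_0(x)S_0(x)-\mathbb E_0\{\mathbf 1_{X>x}-h(X)\}^2-Cn^{-\eta/5}. \tag{B.3}
$$

*Step 4: the choice of $h$.* Take an even Schwartz function $w$ whose Fourier transform $\hat w$ has values in $[0,1]$, equals $1$ on $[\eta-1,1-\eta]$ and vanishes outside $[-1,1]$. The function $E(y):=\int_{-\infty}^yw-\mathbf 1_{y>0}$ decreases faster than any power of $|y|$, and
$$
\int_{\mathbb R}E^2=\langle(1-\hat w)^2/t^2\rangle\le\frac1{\pi(1-\eta)}.
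$$
Let $Q$ be $\Lambda$-periodic, equal to $1$ on $(0,\Lambda/2)$ and to $0$ on $(-\Lambda/2,0)$. Then $P(v):=\int w(y)Q(v-y/T)\,dy$ is a uniformly bounded trigonometric polynomial with frequencies at most $T$. By Parseval's identity, $h(X)=P(\log(X/x))$ is allowed in (B.3), uniformly in $x$. Moreover, for every $M$,
$$
P(v)-\mathbf 1_{v>0}=E(Tv)+O(\Lambda^{-M}),\qquad|v|\le\Lambda/4 .
$$

Put $x_n=\Lambda^{2/\varepsilon}$, and split $\int_0^{x_n}\mathbb E_0\{\mathbf 1_{X>x}-h(X)\}^2dx$ according to the value of $v=\log(X/x)$.

- Since $|dx|=Xe^{-v}dv$, the range $|v|\le\Lambda^{-1/2}$ contributes at most $(\mu+o(1))\,T^{-1}\int E^2$.
- The range $\Lambda^{-1/2}<|v|\le\Lambda/4$ contributes $O(x_n\Lambda^{-M})$ for every $M$.
- The range $|v|>\Lambda/4$ contributes at most $C\mu n^{-1/4}+Cx_nF_0(x_nn^{-1/4})$.

The last two contributions are $o(1/\Lambda)$, as are $\int_{x_n}^\infty S_0$ and $x_nn^{-\eta/5}$. Integrating (B.3) over $(0,x_n)$ and using (B.2), we find, uniformly in the estimator,
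$$
\sup_{F\in\mathcal M_\infty}\mathcal R(\tilde F;F)\ge1-\frac{\mu/\Psi+o(1)}{(1-\eta)^2\log n}.
$$
Since $\varepsilon$ and $\eta$ are arbitrarily small, the theorem follows. ∎

## Appendix C. Proof of the results for the seven kernels

**Proof of Proposition 6.1.** In each of the six cases, $\zeta:=\log V$ satisfies
$$
\mathbb E\zeta=O(1/n),\qquad\mathbb E[\zeta^2(1+e^{\zeta/2})]=O(1/n),\qquad\sqrt n\,\zeta\to\xi\ \text{in law}.
$$
Here $\xi/\sqrt\beta$ is a centred Gumbel variable for W, and standard normal otherwise. For LN, B-S and W, these facts are immediate from the table in Section 2. For IGau and RIG, they follow from the density of $\zeta_b$ and $\cosh z-1\ge z^2/2$. For IGam, they follow from the central limit theorem and from $\mathbb E\log G_a=\log a+O(1/a)$ and $\mathrm{Var}\log G_a=O(1/a)$, since the weight $e^{\zeta/2}$ only raises the shape by $1/2$.

The multiplier is $\kappa(t)=\mathbb Ee^{s\zeta}$. By Taylor's formula,
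$$
|1-\kappa|+\big|1-|\kappa|^2\big|\le C\min(1,q/n). \tag{C.1}
$$
Also $\kappa(\sqrt n\,t)\to\chi(t):=\mathbb Ee^{it\xi}$. Lemma D.1 gives
$$
1-\mathcal R=\frac{\langle(1-|\kappa|^2)/q\rangle-\langle(1-|\kappa|^2)\rho_F/q\rangle-n\langle|1-\kappa|^2\rho_F/q\rangle}{1-\langle\rho_F/q\rangle}.
$$
The middle term of the numerator is $O(1/n)$, because $\rho_F\le\rho=2/(q+2)$. Define
$$
A:=\langle(1-|\chi|^2)/t^2\rangle,\qquad B(y):=2\langle|1-\chi|^2\cos(ty)/t^4\rangle .
$$
After rescaling $t$ by $\sqrt n$, (C.1) and dominated convergence give, uniformly in $u$,
$$
\sqrt n\,\langle(1-|\kappa|^2)/q\rangle\to A,\qquad n^{3/2}\langle|1-\kappa|^2\rho\cos(tu)/q\rangle=B(\sqrt n\,u)+o(1).
$$
On $\mathcal M_1$, the function $\phi_0$ of Lemma D.2 is $(3e^{-u/2}-e^{-3u/2})/2\in(0,1]$. Since $B\le B(0)$ and $B$ vanishes at infinity, $B(\sqrt n\,u)\le B(0)\phi_0(u)+o(1)$ uniformly in $u\ge0$.

Let $p:=\int\phi_0(u)/\cosh(u/2)\,\nu(du)\in[0,1]$. By (D.2), uniformly on $\mathcal M_1$,
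$$
\sqrt n\,(1-\mathcal R)\ge\frac{A-pB(0)}{1-2p/3}+o(1)\ge\min\{A,\,3(A-B(0))\}+o(1).
$$
Both values are reached. The uniform law gives $3(A-B(0))$. Targets with $\rho_F\to0$ uniformly, which exist by (A.3), give $A$.

Finally, let $\xi'$ be an independent copy of $\xi$. The identities
$$
\langle(1-\cos ty)/t^2\rangle=|y|/2,\qquad\langle(\cos ty-1+t^2y^2/2)/t^4\rangle=|y|^3/12,
$$
together with $\mathbb E\xi=0$, yield
$$
A=\tfrac12\,\mathbb E|\xi-\xi'|,\qquad B(0)=\tfrac16\big(\mathbb E|\xi-\xi'|^3-2\,\mathbb E|\xi|^3\big).
$$
In the normal case, $A=\sqrt{\beta/\pi}$ and $B(0)=\frac43(1-2^{-1/2})\beta A$. In the Gumbel case, $\xi-\xi'$ is logistic and $A=\sqrt\beta\log2$. These are the stated constants. ∎

**Proof of Proposition 6.2.** (a) By scale invariance, take $S(x)=e^{-x}$. Let $\bar S(x):=\mathbb EH(x/X)=\mathbb Ee^{-x/V}$ and $\varepsilon:=\|\bar S-S\|$. Pair $\bar S-S$ with $4e^{-x}-9e^{-2x}$, whose norm is less than $3$. This gives
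$$
\mathbb E\frac{(1-V)^2}{(1+V)(1+2V)}\le3\varepsilon,\qquad\text{so}\qquad\mathbb E(1-V)_+^2\le18\varepsilon .
$$
Therefore $\|H\|^2\ge\int_0^1(2H-1)=1-2\,\mathbb E(1-V)_+\ge1-9\sqrt\varepsilon$. Since $\|\bar S\|\le2^{-1/2}+\varepsilon$,
$$
n\,\mathrm{MISE}=n\varepsilon^2+\|H\|^2-\|\bar S\|^2\ge\tfrac12+(n-1)\varepsilon^2-\sqrt2\,\varepsilon-9\sqrt\varepsilon\ge\tfrac12-Cn^{-1/3}.
$$
For the EDF, $n\,\mathrm{MISE}=1/2$.

(b) The function $x\mapsto1-K(x,y)=\mathbb P(G_{1+x/b}\le y/b)$ is bounded by $y/b$. Its integral is at most $b\sum_{j\ge1}\mathbb P(G_j\le y/b)=y$. For the exponential law with mean $\theta$, we thus have $\mathbb E\|1-\hat F\|^2\le2\theta^2/b$, while $\|S\|^2=\int FS=\theta/2$. Hence $\mathcal R\to n$ as $\theta\to0$. ∎

## Appendix D. Technical lemmas

The first lemma is the Mellin counterpart of the Fourier formula for the MISE. The *multiplier* of a scale kernel $H$ is $\kappa(t):=s\int_0^\infty H(v)v^{s-1}dv$, with the integral understood in $L^2$.

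**Lemma D.1.** *Let $F\in\mathcal F$ have mean $\mu$, and put $\rho_F(t):=|\mathbb EX^s|^2/\mu$. Then*
$$
n\,\mathrm{MISE}(\hat F^H)=\mu\Big\langle\frac{n|1-\kappa|^2\rho_F+|\kappa|^2(1-\rho_F)}q\Big\rangle, \tag{D.1}
$$
*and the EDF corresponds to $\kappa=1$. Moreover,*
$$
\rho_F(t)=\rho(t)\int\frac{\cos(tu)}{\cosh(u/2)}\,\nu(du) \tag{D.2}
$$
*for a probability measure $\nu$ on $[0,\infty)$, which equals $\delta_0$ if and only if $Y$ is constant.*

**Proof.** The Mellin transforms of $1-\hat F^H$ and $S$ are $(\kappa/s)\,n^{-1}\sum_iX_i^s$ and $\mathbb EX^s/s$. Since $\mathbb E|X^s|^2=\mu$, Plancherel's theorem and the bias–variance decomposition give (D.1).

Let $Y'$ be an independent copy of $Y$, and put $U=|\log(Y/Y')|$. Then
$$
|\mathbb EY^s|^2=\mathbb E[\sqrt{YY'}\cos(tU)],\qquad\sqrt{YY'}=\frac{Y+Y'}{2\cosh(U/2)}.
$$
Take for $\nu$ the law of $U$ under the weight $(Y+Y')/(2\,\mathbb EY)$. ∎

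The second lemma is the reason why mixing over scales cannot produce a worse target than $Z$.

**Lemma D.2.** *For $\lambda\ge0$, let*
$$
\Phi_\lambda(u):=\Big\langle\frac{\rho\cos(tu)}{q\,(1+\lambda\rho)^2}\Big\rangle,\qquad\phi_\lambda:=\Phi_\lambda/\Phi_\lambda(0).
$$
*Then $\phi_\lambda(u)<\phi_0(u)$ for all $\lambda>0$ and $u>0$.*

**Proof.** The function $d:=\phi_\lambda-\phi_0$ is $C^2$, vanishes at infinity, and satisfies $d(0)=d'(0)=0$.

*The classes $\mathcal M_k$, $1\le k\le\infty$.* Put $\varepsilon=1/(k+1)$, with $\varepsilon=0$ if $k=\infty$. The function
$$
R(z):=\mathbb EZ^z\;\mathbb EZ^{1-z}/\mathbb EZ
$$
is holomorphic near the strip $0\le\operatorname{Re}z\le1$, and is $O(|z|^{-2})$ at infinity in this strip. It satisfies $R(s)=\rho(t)$, $R(1-z)=R(z)$ and
$$
R(it)=\frac{1-it}{1-\varepsilon it}\,|\mathbb EZ^{it}|^2,\qquad\mathbb EZ^{it}\neq0 .
$$
Hence $\arg R(it)\in(-\pi/2,0)$ for $t>0$, and $\operatorname{Re}R>0$ on both edges of the strip. By the maximum principle, $\operatorname{Re}R\ge0$ throughout the strip. So the only poles in the strip of
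$$
h(z):=\frac{(1-\varepsilon z)\,R(z)}{z(1-z)\{1+\lambda R(z)\}^2}
$$
are the simple poles at $0$ and $1$. For $t>0$,
$$
\operatorname{Re}h(it)=t^{-1}\,|\mathbb EZ^{it}|^2\,\operatorname{Im}\big[\{1+\lambda R(it)\}^{-2}\big].
$$
This vanishes if $\lambda=0$. It is strictly positive if $\lambda>0$, because then $\arg\{1+\lambda R(it)\}\in(-\pi/2,0)$.

Define the operator
$$
\mathcal D\Phi(u):=(1-\varepsilon/2)\cosh(u/2)\,\Phi(u)-\varepsilon\sinh(u/2)\,\Phi'(u).
$$
Taking the even part in $t$ shows that $\mathcal D\Phi_\lambda(u)=\langle h(s)\cosh(su)\rangle$. Move the line of integration to the imaginary axis, indented to the right at $0$. This is allowed because $h(z)=O(|z|^{-3})$. The indentation contributes half the residue, and $h(-it)=\overline{h(it)}$, so
$$
\mathcal D\Phi_\lambda(u)=\frac1{2(1+\lambda)^2}+\frac1\pi\int_0^\infty\operatorname{Re}h(it)\,\cos(tu)\,dt .
$$
Thus $\mathcal D\phi_0$ is constant, while $\mathcal D\phi_\lambda$ has a strict global maximum at $0$ when $\lambda>0$. Both equal $1-\varepsilon/2$ at $0$. Consequently $\mathcal Dd<0$ on $(0,\infty)$.

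If $d(u)\ge0$ for some $u>0$, then $d$ attains a nonnegative maximum at some $u_0>0$. There $d'(u_0)=0$, so $\mathcal Dd(u_0)\ge0$, a contradiction.

*The classes $\mathcal U_\gamma$.* Put $c=\gamma(\gamma+1)$, $a=\gamma+\frac12$ and $\omega=(a^2+\lambda c)^{1/2}>a$. Then
$$
\rho=\frac c{t^2+a^2},\qquad\frac{\rho}{(1+\lambda\rho)^2}=\frac c{t^2+\omega^2}-\frac{\lambda c^2}{(t^2+\omega^2)^2}.
$$
By Fourier inversion, the even function $j:=d/4-d''$ has the form
$$
j(u)=e^{-\omega u}\big\{c_0-c_1u-c_2e^{(\omega-a)u}\big\},\qquad u\ge0,
$$
with $c_1,c_2>0$. The expression in braces is strictly decreasing. Since $1/q$ is the Fourier transform of $e^{-|y|/2}$, we also have
$$
2\int_0^\infty e^{-y/2}j(y)\,dy=d(0)=0 .
$$
So $j$ changes sign exactly once on $(0,\infty)$, from positive to negative. It follows that $J(x):=\int_0^xe^{-y/2}j(y)\,dy>0$ for all $x>0$. Solving for $d$ and integrating by parts gives
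$$
d(u)=-2\int_0^u\sinh\Big(\frac{u-y}2\Big)j(y)\,dy=-e^{-u/2}\int_0^ue^yJ(y)\,dy<0 .\qquad∎
$$
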